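# How Far Must Collaboration Reach? Sharp Safety Bounds for Undirected SIS Networks with Bounded Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Collaborative control barrier functions let a node enlist its immediate neighbors to stay safe. We determine how far such help must reach in the networked susceptible-infected-susceptible (SIS) model. We assume symmetric infection rates whose total at each node is at most a fixed multiple of the smallest recovery rate. Let $P$ be the lowest infection threshold that the whole network can enforce at a node for all time. We prove that, from every initial state, any coalition containing that node can enforce $2P+O(\mathrm{Cap}^{1/3})$, where $\mathrm{Cap}$ is the 6-capacity between the node and the non-members. The factor 2 cannot be lowered. With suitable rates and control budgets, the capacity term is attained up to a constant for every coalition in every connected bounded-degree graph. Consequently, for small $\epsilon$, the worst-case number of hops needed to enforce $2P+\epsilon$ on $n$ nodes has order $\min\{n,n^{1/6}\epsilon^{-1/2}\}$. The same order holds for $P+\epsilon$ when the initial state is at least a fixed fraction of the full-effort equilibrium. Without symmetry, $n-1$ hops can be necessary.

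## 1 Introduction

In a dynamically coupled network, an agent may be unable to meet its safety requirement through its own actions. One response is to treat the rest of the network as a bounded disturbance [Chen et al., 2020]. Another is to ask for help. Butler and Paré [2023] introduce collaborative control barrier functions (CCBFs), which use the inputs of a node's 1-hop neighbors, and demonstrate them on a networked SIS epidemic. They leave influences from beyond one hop to future work.

Later papers bound the negotiation time on trees [Butler et al., 2024], quantify tolerance to non-compliant neighbors [Butler and Paré, 2024], and add priorities between agents [Butler et al., 2026]. Their safety conditions still use 1-hop inputs. The effect of a larger radius is understood for linear-quadratic control, where the loss from restricting information decays exponentially under uniform stabilizability and detectability and subexponential graph growth [Shin et al., 2023]. For SIS networks, Wang et al. [2020] characterize when one controlled node can eradicate the disease.

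The closest mathematical work concerns Fisher–KPP equations in unbounded domains [Berestycki and Graham, 2022]. Under structural assumptions, Rossi and Tough [2026] show that positive bounded steady states are unique, and absent at criticality, up to a sharp dimension threshold. This threshold is six for a quadratic nonlinearity, so the exponent six below is not new. Those theorems concern existence and uniqueness of steady states in Euclidean domains. Safety calls for quantitative estimates, on arbitrary finite graphs, along entire trajectories.

In this work, we provide such estimates. For symmetric networks with bounded rates, we bound the loss of safety when only a coalition acts (Theorem 1). We then construct examples showing that both terms of the bound are optimal (Theorems 2 and 3), and deduce the worst-case collaboration radius (Theorem 4 and Corollary 1). The lower bounds hold for all control laws, and hence limit every multi-hop extension of the CCBF.

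## 2 Preliminaries

This section introduces the model, recalls two classical facts about it, and defines the safety that a coalition can provide.

### 2.1 Notation

Let $[n]=\{1,\dots,n\}$, and let $e_i$ be the $i$th unit vector. Vector products and inequalities are entrywise. A vector of healing rates is identified with the corresponding diagonal matrix, and $\preceq$ is the semidefinite order. Sums over $\{j,k\}$ run over unordered pairs of distinct nodes. The set of nodes within $r$ hops of node $i$ is $\mathcal B_r$.

### 2.2 Networked SIS Model

The infected proportions $x\in[0,1]^n$ evolve as

$$\dot x_j=-(\gamma_j+u_j)x_j+(1-x_j)(Bx)_j,\qquad u_j\in[0,\bar u_j], \tag{1}$$

where $B=(\beta_{jk})$ is nonnegative and irreducible, and $\bar u_j\ge0$ is the budget of node $j$.

**Assumption 1.** The matrix $B$ is symmetric, its row sums are at most $R$ for some $R\ge1$, and $\gamma_j\geq1$ for all $j$.

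The last condition is a choice of time unit. For a positive vector $D$, write $F^D(z)=-Dz+(1-z)Bz$. An absolutely continuous path $z$ in $[0,1]^n$ is a *subsolution for $D$ on $\mathcal H\subseteq[n]$* if $\dot z_j\le F_j^D(z)$ for all $j\in\mathcal H$. A *supersolution* satisfies the reverse inequality.

**Lemma 1** [Smith, 1995; Lajmanovich and Yorke, 1976]. *The following hold, with or without symmetry.*

1. *If a subsolution on $\mathcal H$ lies below a supersolution initially, and at all times off $\mathcal H$, then it always does. With the coordinates off $\mathcal H$ held fixed, the solution started at a constant subsolution (supersolution) is nondecreasing (nonincreasing).*
2. *One equilibrium of $\dot z=F^D(z)$ attracts all of $[0,1]^n\setminus\{0\}$. It is zero if the spectral abscissa of $B-D$ is at most zero, and strictly positive otherwise.*

We call $\delta=\gamma+\bar u$ the *full-effort* healing rate and denote its attracting equilibrium by $x^*$.

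### 2.3 Safety Definitions

Fix a node $i$ with the safety constraint $x_i\le\bar x_i$. A *coalition* is a set $\mathcal H\ni i$. Given an initial state $x^0$, let $x(t)$ solve (1) with $u=\bar u$. Let $y(t)$ solve (1) from the same state with $u_j=\bar u_j$ on $\mathcal H$ and $u_j=0$ elsewhere.

**Definition 1.** The *enforceable thresholds* of the network and of the coalition are

$$P(x^0)=\sup_{t\ge0}x_i(t),\qquad P_{\mathcal H}(x^0)=\sup_{t\ge0}y_i(t).$$

By Lemma 1, $x(t)\le y(t)$. Full effort on $\mathcal H$ keeps the state below $y(t)$ whatever the non-members do. If the non-members are idle, every input of the coalition leaves the state above $y(t)$.

Thus $\{x^0:P_{\mathcal H}(x^0)\le\bar x_i\}$ is the largest viability domain for node $i$ that relies only on the inputs in $\mathcal H$. No barrier function using those inputs can certify more, even with access to the full state. The CCBF condition of node $i$ uses the inputs in $\mathcal B_1$.

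### 2.4 Problem Statement

We seek the best bound on $P_{\mathcal H}$ in terms of $P$ and the network, uniformly over budgets and initial states. In particular, we ask how large $r$ must be for $\mathcal B_r$ to be nearly as effective as $[n]$.

## 3 Safety Under Partial Collaboration

The answer is expressed through the case $p=6$ of the classical $p$-capacity of a network [Yamasaki, 1977].

**Definition 2.** The *6-capacity* of a coalition is

$$\mathrm{Cap}(\mathcal H)=\min\Big\{\sum_{\{j,k\}}\beta_{jk}|\zeta_j-\zeta_k|^6:\ \zeta\in\mathbb R^n,\ \zeta_i=1,\ \zeta=0\text{ off }\mathcal H\Big\}.$$

By truncation, we may take a minimizer in $[0,1]^n$. Set

$$\varepsilon(\mathcal H)=12\,\big(R^2\,\mathrm{Cap}(\mathcal H)\big)^{1/3}.$$

To describe the worst influence of the non-members, hold their states at 1 and solve $\dot z_j=F^D_j(z)$ on $\mathcal H$ from the all-ones vector. This solution decreases to a vector $q^D$, with $F^D(q^D)=0$ on $\mathcal H$. By Lemma 1, $q^D$ lies above every constant subsolution for $D$ on $\mathcal H$. It also lies above every subsolution that starts below it.

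We will use two elementary formulas. First, if $z\ge z'$ in $[0,1]^n$ and $a=z-z'$, then

$$F^D(z)-F^D(z')=-(D+Bz')a+(1-z)Ba\le F^{D+Bz'}(a)\le F^D(a). \tag{2}$$

Second, for symmetric $B$ and any vectors $\phi,a$,

$$\sum_j\phi_j^2a_j\big((B-D)a\big)_j=(\phi a)^\top(B-D)(\phi a)+\sum_{\{j,k\}}\beta_{jk}(\phi_j-\phi_k)^2a_ja_k. \tag{3}$$

The next lemma is a discrete instance of the test-function method [Mitidieri and Pohozaev, 2001].

**Lemma 2.** *Under Assumption 1, if $D_j\ge1$ for all $j$ and $B\preceq D$, then $q_i^D\le\varepsilon(\mathcal H)$.*

*Proof.* Write $q=q^D$. For $j\in\mathcal H$, we have $q_j<1$ and

$$(Bq)_j=\frac{D_jq_j}{1-q_j}\ge D_jq_j+q_j^2 .$$

Let $\zeta$ be a minimizer in Definition 2, and put $s_{jk}=|\zeta_j-\zeta_k|$, $m=\zeta^2q$ and $N=\|m\|_3$. Multiply the inequality by $\zeta_j^6q_j$, sum over $j$, and apply (3) with $\phi=\zeta^3$. Since $|\zeta_j^3-\zeta_k^3|=s_{jk}^3+3s_{jk}\zeta_j\zeta_k$ and $q\le1$, we obtain

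$$N^3\le2\,\mathrm{Cap}(\mathcal H)+18\sum_{\{j,k\}}\beta_{jk}s_{jk}^2m_jm_k .$$

Moreover, $\sum_{\{j,k\}}\beta_{jk}(m_jm_k)^{3/2}\le RN^3/2$. With $c=(R^2\mathrm{Cap}(\mathcal H))^{1/3}$, Hölder's inequality therefore gives $N^3\le2c^3+11.4\,cN^2$. This forces $N\le12c$, and $q_i=m_i\le N$. ∎

This lemma leads to our main guarantee, which needs no stability margin.

**Theorem 1.** *Under Assumption 1, every coalition and every initial state satisfy*

$$P_{\mathcal H}(x^0)\le2P(x^0)+\varepsilon(\mathcal H). \tag{4}$$

*If $x^0\ge x^*$ or $x^0\le x^*$, then $P_{\mathcal H}(x^0)\le P(x^0)+\varepsilon(\mathcal H)$. In particular, this stronger bound holds for every initial state when full effort eradicates the disease.*

*Proof.* The case $x^0=0$ is trivial, so we may assume $P(x^0)\ge x_i^*$ by Lemma 1.

Let $D^*=\delta+Bx^*$. We claim that $B\preceq D^*$. If $x^*=0$, this follows from Lemma 1. Otherwise, $x^*$ is a positive null vector of $B-D^*$, and the Perron–Frobenius theorem applies.

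We have $q^\delta\ge x^*$. By (2), $q^\delta-x^*$ is a constant subsolution for $D^*$ on $\mathcal H$. Lemma 2 then gives

$$q_i^\delta\le x_i^*+q_i^{D^*}\le P(x^0)+\varepsilon(\mathcal H). \tag{5}$$

The difference $a=y-x$ starts at zero and, by (2), is a subsolution for $\delta$ on $\mathcal H$. Hence $a(t)\le q^\delta$, and (5) yields (4).

If $x^0\ge x^*$, then $x(t)\ge x^*$ for all $t$. In that case $a$ is a subsolution for $D^*$ on $\mathcal H$, so $a_i(t)\le\varepsilon(\mathcal H)$. If $x^0\le x^*$, then $y(t)\le q^\delta$, and (5) applies directly. ∎

The proof uses the equations for $y$ only on $\mathcal H$. For $x^0\ne0$, the bounds therefore remain valid when $y$ is held at 1 off $\mathcal H$. The coalition can compute that trajectory from its own states and rates.

## 4 Limits of Collaborative Safety

We now show that neither term of (4) can be improved.

### 4.1 The Capacity Term

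The following construction works on any graph and for any coalition. Its infection and recovery rates are uniform, and only the budgets vary between nodes.

**Theorem 2.** *Let $A$ be the adjacency matrix of a connected graph with degrees at most $\Delta$, where $\Delta\ge2$. Let $B=2(I+A)$, $\gamma_j=1$, and $\mathcal H\ne[n]$. There are budgets $\bar u_j\in[1,1+2\Delta^2]$ such that $x^*=0$ and $P(\eta e_i)=\eta$ for all $\eta\in[0,1]$, while*

$$P_{\mathcal H}(x^0)\ge\frac{\mathrm{Cap}(\mathcal H)^{1/3}}{24(1+\Delta^2)}\qquad\text{for every }x^0\ne0 .$$

*Proof.* We first choose the budgets. Let $K=\mathrm{Cap}(\mathcal H)\in(0,2\Delta]$, with minimizer $\zeta$ and increments $s_{jk}=|\zeta_j-\zeta_k|$. Define

$$g_i=K^{1/3},\qquad g_j=\max_{k\sim j}s_{jk}^2\quad(j\ne i),\qquad \varphi_j=\max_k\Delta^{-\mathrm{dist}(j,k)}g_k .$$

Then $0<\varphi_j\le\varphi_i=K^{1/3}$. For adjacent $j,k$, we have $\varphi_j\ge s_{jk}^2$ and $\varphi_k\le\Delta\varphi_j$. Since $\sum_jg_j^3\le2K$,

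$$\sum_j\varphi_j^3\le2K\sum_{l\ge0}\Delta^{l}\Delta^{-3l}\le3K. \tag{6}$$

Set $\delta_j=(B\varphi)_j/\varphi_j\in[2,2+2\Delta^2]$ and $\bar u_j=\delta_j-1$. Then $(B-\delta)\varphi=0$, so full effort places the network exactly at its epidemic threshold, and $x^*=0$. The constant $\eta\varphi/\varphi_i$ is a supersolution, which gives $P(\eta e_i)=\eta$.

Next, consider the weighted Laplacian

$$(Qf)_j=\sum_k\beta_{jk}\varphi_j\varphi_k(f_j-f_k).$$

If $f$ vanishes off $\mathcal H$, then $f-f_i\zeta$ is an admissible variation in Definition 2. The optimality of $\zeta$ gives

$$Kf_i=\sum_{\{j,k\}}\beta_{jk}s_{jk}^4(\zeta_j-\zeta_k)(f_j-f_k).$$

Since $s_{jk}^4\le\varphi_j\varphi_k$ on every edge, the Cauchy–Schwarz inequality yields

$$Kf_i^2\le f^\top Qf. \tag{7}$$

Let $\Gamma$ and $\psi$ vanish off $\mathcal H$ and solve $Q\Gamma=e_i$ and $Q\psi=\varphi^3$ on $\mathcal H$. These problems are uniquely solvable because the graph is connected and $\mathcal H\neq[n]$. The maximum principle gives $\psi\ge0$ and $0\le\Gamma_j\le\Gamma_i$. Since $\Gamma^\top Q\Gamma=\Gamma_i$, (7) gives $\Gamma_i\le1/K$. By the symmetry of $Q$ and (6),

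$$\psi_i=\sum_j\Gamma_j\varphi_j^3\le3 .$$

Finally, put

$$\alpha=\frac1{12(1+\Delta^2)},\qquad\rho=\max\{0,1-\psi/6\},\qquad w=\alpha\varphi\rho .$$

We check that $w$ is a constant subsolution of the system solved by $y$.

- If $j\in\mathcal H$ and $\rho_j>0$, then
$$((B-\delta)w)_j=\alpha\sum_k\beta_{jk}\varphi_k(\rho_k-\rho_j)\ge\frac{\alpha\varphi_j^2}{6}\ge\alpha^2\delta_j\varphi_j^2\ge w_j(Bw)_j .$$
- If $\rho_j=0$, the vector field equals $(Bw)_j\ge0$.
- If $j\notin\mathcal H$, the vector field is at least $-w_j+2w_j(1-w_j)$, which is nonnegative because $w_j\le1/2$.

By Lemma 1, the equilibrium attracting all nonzero initial states lies above $w$. The claim follows from $w_i\ge\alpha K^{1/3}/2$. ∎

On each of these networks, Theorems 1 and 2 determine the worst-case loss up to constants depending only on $\Delta$:

$$\sup_{\bar u,\,x^0}\big(P_{\mathcal H}(x^0)-2P(x^0)\big)=\Theta\big(\mathrm{Cap}(\mathcal H)^{1/3}\big). \tag{8}$$

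Since $\eta$ can be arbitrarily small, (8) also holds with any larger constant in place of 2.

### 4.2 The Factor Two

A weakly connected non-member can still change the timing of an epidemic. In the next construction, two waves reach node $i$ one after the other under full effort. They coincide when a single node is idle.

**Theorem 3.** *Let $1\le\lambda<2$, $\eta=(2-\lambda)/16$, and $0<\kappa\le\eta^2$. There are a network satisfying Assumption 1 with $R=8$, a coalition with $\mathrm{Cap}(\mathcal H)=\kappa$, and an initial state such that*

$$P_{\mathcal H}(x^0)\ge\lambda P(x^0)+\eta^2 .$$

Thus the factor 2 in (4) cannot be lowered, even if $\varepsilon(\mathcal H)$ is replaced by any other function that tends to zero with the capacity.

*Proof.* Let $L$ be a large integer. All asymptotics are for $L\to\infty$, with $\eta$ and $\kappa$ fixed. The network has three parts.

- The groups $Z_0,\dots,Z_L$ have sizes $|Z_k|=6^{(2L+1)(L-k)}$, and $Z_L=\{i\}$. Each pair in $Z_{k-1}\times Z_k$ has rate $6/|Z_{k-1}|$.
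- The group $W$ has size $\lceil e^{2L/3}\rceil$. All rates within $W$, including the diagonal, are $2/|W|$. Each member is joined to $i$ at rate $\sigma=2\eta/|W|$.
- One further node $o$ has $\beta_{oo}=4$ and $\beta_{oi}=\kappa$.

Take $\gamma_j=1$, $\bar u_o=4$, all other budgets zero, and $\mathcal H=[n]\setminus\{o\}$. Then Assumption 1 holds with $R=8$, and $\mathrm{Cap}(\mathcal H)=\kappa$.

States that are constant on each group remain so. Denote the values on $Z_k$, $W$ and $o$ by $z_k$, $w$ and $v$. With $\nu=36^{-L}$ and $z_{-1}=0$,

$$\begin{aligned}
\dot z_k&=-z_k+(1-z_k)(6z_{k-1}+\nu z_{k+1}),\qquad 0\le k<L,\\
\dot z_L&=-z_L+(1-z_L)(6z_{L-1}+2\eta w+\kappa v),\\
\dot w&=-w+(1-w)(2w+\sigma z_L),\\
\dot v&=-(1+u_o)v+(1-v)(4v+\kappa z_L).
\end{aligned}$$

Let $p_k(t)=\xi(6t)^ke^{-t}/k!$, so that $\dot p_k=-p_k+6p_{k-1}$ with $p_{-1}=0$. Choose $\xi$ such that $p_L(L)=\eta$, which gives $\xi=O(\sqrt L\,6^{-L})$. The function $p_k$ peaks at $t=k$, and successive peaks grow by a factor of at least $6/e>2$. Hence $\sum_{k<L}\max p_k\le\eta$.

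Start from $z_0=\xi$ and $v=e^{-L/2}$, with all other states zero. For either $u_o=0$ or $u_o=4$, induction gives $z_k\le p_k+6^{k+1}\nu$ for $k<L$. Also $w\le1/2+\sigma$. Therefore, uniformly in $t$,

$$z_L(t)\le p_L(t)+2\eta\max_{[0,t]}w+\kappa+o(1)\le3\eta+o(1). \tag{9}$$

*Suppose that $u_o=4$.* Put $U=w+\sigma\big(v+\sum_k3^{L-k}z_k\big)$. Bounding the susceptible fractions by 1 gives

$$\dot U\le(1+\sigma+3\nu)U,\qquad U(0)=O(e^{-7L/6}).$$

Thus $w=o(1)$ on $[0,9L/8]$. For $t\ge9L/8$, we have $p_L(t)\le\eta\,(\tfrac98e^{-1/8})^L=o(1)$. By (9),

$$P(x^0)\le\eta+\kappa+o(1).$$

*Suppose that $u_o=0$.* Now $\dot v\ge3v-4v^2$, so $v\ge3/7$ for $t\ge L/6$. It follows that $z_L\ge\kappa/10$ for $t\ge L/6+1$. Hence $w(L/6+2)$ is at least a constant multiple of $\sigma\kappa$.

From then on, $\dot w\ge w-2w^2$ gives $1/w(t)\le2+O(e^{5L/6-t})$. Thus $w\ge1/2-o(1)$ for $t\ge9L/10$. Induction along the groups also gives

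$$z_{L-1}\ge p_{L-1}\prod_{k<L}(1-\sup z_k)\ge(1-\eta-o(1))\,p_{L-1}.$$

Insert both bounds into the equation for $z_L$, use (9) to bound $1-z_L$, and integrate up to time $L$. This yields

$$P_{\mathcal H}(x^0)\ge(1-3\eta)(2-\eta)\eta-o(1)\ge2\eta-8\eta^2-o(1).$$

Combining the two cases, $P_{\mathcal H}-\lambda P\ge8\eta^2-2\kappa-o(1)$, which exceeds $\eta^2$ for large $L$. ∎

## 5 Application: Multi-Hop Neighborhoods

We now apply these results to $\mathcal H=\mathcal B_r$. The test function $\zeta_j=\max\{0,1-\mathrm{dist}(i,j)/(r+1)\}$ gives

$$\varepsilon(\mathcal B_r)\le\frac{12R\,|\mathcal B_r|^{1/3}}{(r+1)^2}. \tag{10}$$

Theorem 3 relies on an endemic region that is initially uninfected. When there is no such region, we can remove the factor 2 at the same rate as (10).

**Theorem 4.** *Let Assumption 1 hold, let $\mathcal H=\mathcal B_r$, and suppose that $x^0\ge e^{-\ell}x^*$ for some $\ell\ge1$. Then, for an absolute constant $C$ and all $t\ge0$,*

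$$y_i(t)-x_i(t)\le\frac{C\ell^{7/3}R\,|\mathcal B_r|^{1/3}}{(r+1)^2}.$$

*Proof.* The case $x^*=0$ follows from the proof of Theorem 1 and (10). Otherwise, write $a=y-x$ and $V=|\mathcal B_r|$.

*Step 1: the growth rate decays.* Let $v$ be the full-effort solution from $e^{-\ell}x^*$. This initial state is a constant subsolution, so $v$ is nondecreasing. Moreover, $v\le x^*$ and $v\le x$. Put $D(t)=\delta+Bv(t)$, so that $\dot v=(B-D(t))v$.

Fix $t>0$. Let $\mu(t)$ be the largest eigenvalue of $B-D(t)$, with eigenvector $f>0$. Since $D$ is nondecreasing, $f^\top\dot v\ge\mu(t)f^\top v$ on $[0,t]$. But $f^\top v$ grows by a factor of at most $e^\ell$. Therefore

$$\mu(t)\le\min\{R,\ell/t\}\le2\ell/\tau,\qquad\text{where }\tau=t+\ell/R. \tag{11}$$

By (2), $\dot a\le F^{D(t)}(a)$ on $\mathcal H$. Multiplying by $1+a_j$ gives

$$(1+a_j)\dot a_j\le\big((B-D(t))a\big)_j-a_j^2,\qquad j\in\mathcal H. \tag{12}$$

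*Step 2: an energy bound.* Let $m=6\ell+3$, $\sigma=m/(r+m)$ and $\omega=2R\sigma^2$. On $\mathcal H$, set

$$\zeta_j=1-\frac{\mathrm{dist}(i,j)}{r+m}\in[\sigma,1],\qquad\phi_j=\zeta_j^m,$$

and let $\phi=0$ elsewhere.

Across an edge inside $\mathcal H$, the values of $\zeta$ differ by at most $\sigma/m$ and have ratio at most $1+1/m$. Hence $(\phi_j-\phi_k)^2\le e\sigma^2(\zeta_j\zeta_k)^{m-1}$ on such an edge. The edges leaving $\mathcal H$ contribute at most $RV\sigma^{2m}$ to (3).

Define $E=\sum_j\phi_j^2(a_j^2/2+a_j^3/3)$. By (3), (11) and (12),

$$\dot E\le\sum_{j\in\mathcal H}\zeta_j^{2m}\Big[\Big(\frac{2\ell}\tau+\frac{\omega}{\zeta_j^2}\Big)a_j^2-a_j^3\Big]+V\omega^3\sigma^{2m-6}.$$

Put $\theta=\omega\tau/\ell\ge\sigma^2$, and recall that $ca_j^2-a_j^3\le4c^3/27$ for $c\geq0$.

Suppose first that $\theta\le1$. A node with $\zeta_j^2\ge\theta$ has $\omega/\zeta_j^2\le\ell/\tau$. Every other node has $\zeta_j^{2m}(\omega\zeta_j^{-2}a_j^2-a_j^3)\le\omega^3\theta^{6\ell}$. Thus

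$$\dot E\le\frac{6\ell}\tau E+2V\omega^3\theta^{6\ell},\qquad\text{that is,}\qquad\frac{d}{dt}\big(\theta^{-6\ell}E\big)\le2V\omega^3.$$

Once $\theta\ge1$, we have $2\ell/\tau\le2\omega$, and hence $\dot E\le5V\omega^3$. Since $E(0)=0$, the two cases give

$$E(t)\le5V\omega^3t\qquad\text{for all }t\ge0. \tag{13}$$

*Step 3: the value at node $i$.* Fix $t>0$, and put $T=t/(\ell+1)$, $t_0=\ell T$ and $D'=D(t_0)+1/T$. By (11), $B\preceq D'$. On $[t_0,t]$, the path

$$\tilde a(t')=\tfrac12e^{-(t'-t_0)/T}a(t')$$

is a subsolution for $D'$ on $\mathcal H'=\mathcal B_{\lfloor r/m\rfloor}$.

Let $p$ solve $\dot p=F^{D'}(p)$ on all nodes, with $p(t_0)=\tilde a(t_0)$ on $\mathcal H'$ and $p(t_0)=0$ elsewhere. Let $z$ solve the same equations on $\mathcal H'$ from the same data, with $z=1$ elsewhere. Then $z\ge\tilde a$ and $z\ge p$. By (2), $z-p$ is a subsolution for $D'$ on $\mathcal H'$, and it starts at zero there. Since $\lfloor r/m\rfloor+1\ge1/(2\sigma)$, Lemma 2 and (10) give

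$$\tilde a_i(t)\le p_i(t)+24\,\omega V^{1/3}. \tag{14}$$

The entries of $p$ stay below 1, so we may define

$$\Lambda(s)=\sum_{l\ge2}\frac{s^l}{l},\qquad\Phi(p)=\sum_jD_j'\Lambda(p_j)-\tfrac12p^\top Bp\ \ge\ \tfrac13p_i^3 .$$

Because $\dot p_j=-(1-p_j)\partial_j\Phi$, the function $\Phi$ is nonincreasing along $p$, and

$$\frac{d}{dt}\sum_j\Lambda(p_j)=-\sum_jp_j\partial_j\Phi\le-2\Phi .$$

We have $\Lambda(s)\le s^2$ for $0\le s\le1/2$, and $\phi_j^2\ge(1-1/m)^{2m}\ge1/16$ on $\mathcal H'$. Integrating and using (13),

$$\tfrac23T\,p_i(t)^3\le\sum_jp_j(t_0)^2\le8E(t_0)\le40V\omega^3\ell T.$$

Together with (14), this gives $a_i(t)\le2e\,(24+4\ell^{1/3})\,\omega V^{1/3}$. The result follows from $\omega\le162R\ell^2/(r+1)^2$. ∎

To obtain matching lower bounds, we use the standard estimate of capacity by random paths. Let $B=2(I+A)$. Suppose that a random path from $i$ reaches distance $k$ at step $k$, for $k=1,\dots,r+1$, and uses no edge at that step with probability above $\pi_k$.

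An admissible $\zeta$ falls from 1 to 0 along every such path. Its increments $s_e$ therefore satisfy $\sum_e\Pr(e)s_e\ge1$. Since $\sum_e\Pr(e)^{6/5}\le\sum_k\pi_k^{1/5}$, Hölder's inequality gives

$$\mathrm{Cap}(\mathcal B_r)\ge\Big(\sum_{k=1}^{r+1}\pi_k^{1/5}\Big)^{-5}. \tag{15}$$

**Corollary 1.** *Fix $R\ge8$. Let $r^*(n,\epsilon)$ be the least $r$ such that $P_{\mathcal B_r}\le2P+\epsilon$ for all $n$-node networks satisfying Assumption 1, all budgets, and all initial states. There is an absolute constant $\epsilon_0>0$ such that, for $n\ge2$ and $0<\epsilon<\epsilon_0$,*

$$r^*(n,\epsilon)+1=\Theta\big(\min\{n,\ n^{1/6}\epsilon^{-1/2}\}\big).$$

*For fixed $\ell\geq1$, the same order holds for the requirement that $P_{\mathcal B_r}\le P+\epsilon$ whenever $x^0\ge e^{-\ell}x^*$. Both lower bounds hold on trees of maximum degree at most three.*

*Proof.* The upper bounds follow from Theorems 1 and 4, inequality (10), and $\mathcal B_{n-1}=[n]$.

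For $r\le n-2$, let $M$ be the largest power of two not exceeding $n/(r+2)$. Build a tree rooted at $i$ with $\min\{2^k,M\}$ nodes at each depth $k\le r+1$, in which nodes of equal depth have equally many children. Attach any unused nodes as a path below one leaf.

A uniformly random path to depth $r+1$ has $\pi_k=1/\min\{2^k,M\}$. Thus (15) gives

$$\mathrm{Cap}(\mathcal B_r)\ge\big(7+(r+1)M^{-1/5}\big)^{-5},\qquad\text{where }M\ge\frac{n}{4(r+1)}.$$

Theorem 2 now provides an instance with $x^*=0$, arbitrarily small $P$, and

$$P_{\mathcal B_r}\ge\epsilon_0\min\{1,\ n^{1/3}/(r+1)^2\}$$

for an absolute constant $\epsilon_0>0$. Either requirement therefore forces $r\ge n-1$ or $(r+1)^2\ge\epsilon_0n^{1/3}/\epsilon$. ∎

Formula (8) also gives the rate on a prescribed graph. On grids, it supplies quantitative discrete counterparts of the threshold of Rossi and Tough [2026].

**Corollary 2.** *Let the graph be a box in $\mathbb Z^d$ containing all lattice points within $r+1$ hops of $i$, where $r\ge2$. Take $B=2(I+A)$ and $\gamma_j=1$. Up to constants depending on $d$, the loss (8) for $\mathcal B_r$ is*

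$$r^{-(6-d)/3}\quad(d\le5),\qquad(\log r)^{-5/3}\quad(d=6),\qquad1\quad(d\ge7).$$

*Proof.* Let $S=\sum_{k=1}^{r+1}k^{-(d-1)/5}$. There are $O(k^{d-1})$ edges between distances $k-1$ and $k$. Letting $\zeta$ fall by $k^{-(d-1)/5}/S$ across them gives $\mathrm{Cap}(\mathcal B_r)=O(S^{-5})$.

Conversely, following Levin and Peres [2010], let the path record the balls added to a Pólya urn that starts with one ball of each of $d$ colors. Its position at step $k$ is uniform over $\binom{k+d-1}{d-1}$ points. Thus (15) gives $\mathrm{Cap}(\mathcal B_r)=\Omega(S^{-5})$, and (8) completes the proof. ∎

Finally, an arbitrarily small fixed asymmetry can force the whole network to act.

**Example 1.** Fix $\theta>1$, and consider a path with $i=1$ and rates

$$\beta_{j,j+1}=\beta_{nn}=\theta^2,\qquad\beta_{j+1,j}=\beta_{11}=1.$$

Take $\gamma_j=1$, $\delta_j=2\theta$ for $j<n$, and $\delta_n=\theta^2+\theta$. The vector $\varphi_j=\theta^{1-j}$ satisfies $B\varphi\le\delta\varphi$, so $P(\eta e_1)=\eta$.

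Every row of $B$ sums to $1+\theta^2$. If node $n$ alone is idle, the vector with all entries equal to $(\theta-1)^2/(1+\theta^2)$ is therefore a subsolution. By Lemma 1, for every $n\ge2$ and every $x^0\ne0$,

$$P_{\mathcal B_{n-2}}(x^0)\ge\frac{(\theta-1)^2}{1+\theta^2}.$$

## 6 Conclusion

For symmetric SIS networks with bounded rates, restricting control to a coalition costs at most a factor of two in the enforceable threshold, plus a constant times the cube root of a 6-capacity. Both costs are necessary. No fixed number of hops suffices in general, although a radius of order $n^{1/6}$ does for a fixed margin. On the planar grid, the worst-case additive loss has order $r^{-4/3}$.

The examples of Theorem 3 have very large neighborhoods. It remains open whether a radius of order $n^{1/6}$ also enforces $P+\epsilon$ from every initial state.
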